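# The Photon Cost of Bregman Plug-and-Play Restoration for Poisson Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) methods access an image prior through a denoiser. For Poisson data, it has been proposed to replace the Gaussian denoiser by one adapted to a Bregman geometry. We determine how much such a change can gain in the photon-limited regime. We allow any algorithm that makes subexponentially many adaptive calls to exact denoisers, in all permutation-invariant Bregman geometries and at all noise levels. For denoising images of large dynamic range $R$, such an algorithm needs in the worst case $(\frac12+o(1))R/\log R$ times more photons than the Bayes estimator. A new algorithm attains this factor for every prior, constant included, using only the Gaussian denoiser. The lower bound follows from a sharp recovery threshold valid at every exposure, and its order persists for deblurring. The situation changes when the noise level may vary across pixels. The Inverse Gamma denoiser is then Bayes optimal for denoising in one call. Even at exponentially fine precision, Burg's entropy is the only potential that loses nothing, and the Gaussian denoiser still loses a factor of order at least $R/\log R$.

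## 1 Introduction

A photon-counting device observes an image $x\in[1,R]^n$ through
$$y\sim\mathcal P(\alpha Ax),\tag{1}$$
where $A$ is a linear operator, $\alpha>0$ is the exposure and $R$ is the dynamic range. Plug-and-Play (Venkatakrishnan et al., 2013) and Regularization by Denoising (Romano et al., 2017) estimate $x$ by calling a denoiser trained on the image prior $p$. Their appeal is that a single Gaussian denoiser is meant to serve for every acquisition model.

Hurault, Kamilov, Leclaire and Papadakis (2023) questioned this decoupling. They attach a noise model and a denoiser to a convex potential $h$. For (1) they select Burg's entropy, which leads to Inverse Gamma noise, and they study the convergence of the resulting algorithms B-RED and B-PnP. Convergence leaves the statistical question open. *Does a denoiser matched to the geometry recover more from the same photons, and how far is it from the Bayes estimator?*

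We answer this question for the whole class of algorithms built on such denoisers. In Section 3 we define the photon cost $\kappa(R,\alpha)$ of PnP restoration, normalized so that the Bayes estimator has cost at most $1$. Our main result is
$$\kappa(R,\alpha)\sim\frac{R}{2\log R}\qquad\text{as }R\to\infty\text{ and }\alpha R\to0 .$$

In Section 4 we give the two halves of the proof. The upper bound comes from a sequential algorithm that calls only the Gaussian denoiser. The lower bound comes from an exact threshold for random priors, which holds even when all Bregman denoisers are available together at infinite precision. Thus, in this regime, no change of geometry improves the leading term of the worst-case cost.

In Section 5 we evaluate the threshold and extend the lower bound to deblurring. We finally identify the setting in which Burg's entropy is the right choice: it is the only potential that becomes Bayes optimal once the noise level is allowed to depend on the pixel.

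## 2 Related Works

**Poisson inverse problems.** Rond et al. (2016) plug Gaussian denoisers into ADMM. Al-Shabili et al. (2022) and Hurault et al. (2023) use the Bregman proximal gradient method of Bauschke et al. (2017). Recent work goes in both directions: Modrzyk et al. (2026) return to Gaussian denoisers, while Pellerin et al. (2026) build diffusion priors from Poisson noise. Wolf et al. (2026) argue from recovery bounds that the denoiser should depend on the forward model. These works analyze particular algorithms, whereas our lower bounds concern all algorithms.

**Limits of denoising oracles.** Gupta et al. (2024) show that posterior sampling from approximate scores is intractable if one-way functions exist. Bruna and Han (2024) and Moitra et al. (2026) obtain hardness with exact Gaussian scores under complexity assumptions, by encoding a hard problem in the likelihood. Our bounds are unconditional, concern estimation, and already hold for $A=\mathrm{Id}$. They cover all Bregman denoisers simultaneously and measure the loss in photons.

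**Mismatched decoding.** Our threshold is the rate of Csiszár and Körner (1981) and Hui (1983), optimized over decoding metrics that are linear in the image. Its achievability is their argument. Merhav et al. (1994) proved a random-coding converse for one fixed metric. We need a converse for exponentially many adaptive queries whose exact answers can be combined, with arbitrary cancellations.

**Tools.** The use of translation invariance to bound exponential sums is inspired by Borwein and Erdélyi (2000). We combine it with maximal-volume bases, as in Awerbuch and Kleinberg (2008). The algorithm borrows from mirror averaging (Juditsky et al., 2008) and from exponential weights on second-order surrogates (van Erven and Koolen, 2016). Appendix E separates large and small summands as in Montgomery-Smith (1990).

## 3 Bregman denoising oracle

**Notations.** Unless stated otherwise, $A=\mathrm{Id}$. Priors have finite support in $[1,R]^n$, and $H(p)$ is the entropy of $p$ in nats. Errors are measured by the Poisson divergence
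$$\mathcal L(x,\hat x)=\sum_{i=1}^n\ell(x_i,\hat x_i),\qquad \ell(a,b)=a\log\frac ab-a+b .$$
The *risk* is $\mathbb E\,\mathcal L(x,\hat x)$. It is minimized by the Bayes estimator $\mathbb E[x|y]$. The limit $n\to\infty$ is always taken first, with $R$ and $\alpha$ fixed.

### 3.1 Denoiser calls

The noise model of Hurault et al. (2023) has density $\exp(-\gamma D_h(x,u)+\rho(x))$ in the noisy image $u$, where $D_h$ is the Bregman divergence and $\rho$ is a normalization. The corresponding posterior is proportional to
$$p(x)\,e^{\rho(x)-\gamma h(x)}\,e^{\langle\gamma\nabla h(u),x\rangle}.$$
When $h$ treats all pixels alike, the middle factor is invariant under permutations of the pixels. We allow every such factor.

**Definition 1.** A *call* consists of a vector $\theta\in\mathbb R^n$ and a positive permutation-invariant function $w$. It returns the exact values of
$$Z(w,\theta)=\sum_xp(x)w(x)e^{\langle\theta,x\rangle},\qquad \mathcal B(w,\theta)=\frac1{Z(w,\theta)}\sum_xx\,p(x)w(x)e^{\langle\theta,x\rangle}.$$
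A *PnP method* is any randomized procedure that sees $y$, accesses $p$ only through adaptively chosen calls, and outputs $\hat x\in[1,R]^n$. Its other computations are unrestricted.

Here $\mathcal B$ is the ideal MMSE denoiser, and $Z$ gives its potential up to known terms. The Gaussian denoiser has $w(x)=e^{-\gamma\|x\|^2/2}$, and the Inverse Gamma denoiser has $w(x)=\prod_ix_i^{\gamma-1}$. The definition includes B-RED, B-PnP, and annealed or diffusion-based schemes that evaluate these denoisers. It also allows the geometry to change at every call.

### 3.2 Photon cost

The derivative in $\alpha$ of the mutual information $I(x;y)$ is the Bayes risk (Guo et al., 2008; Atar and Weissman, 2012). This risk is nonincreasing in $\alpha$, so
$$\alpha\,\mathbb E\,\mathcal L(x,\mathbb E[x|y])\le I(x;y)\le H(p).$$

**Definition 2.** The *photon cost* $\kappa(R,\alpha)$ is the infimum of the numbers $\kappa$ for which some sequence of PnP methods with $e^{o(n)}$ calls satisfies, uniformly over all priors,
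$$\alpha\,\mathbb E\,\mathcal L(x,\hat x)\le\kappa H(p)+o(n).$$

**Theorem 1.** *As $R\to\infty$:*

*(i) $\kappa(R,\alpha)\le(\frac12+o(1))\,R/\log R$ uniformly in $\alpha$. This is achieved with $O(n^3)$ calls to the Gaussian denoiser.*

*(ii) If moreover $\alpha R\to0$, then $\kappa(R,\alpha)\ge(\frac12-o(1))\,R/\log R$.*

Part (i) follows from Theorem 2. Part (ii) follows from Theorem 3 and Proposition 1. Since $\kappa$ is nondecreasing in $R$, applying (ii) to a small fixed fraction of the range shows that $\kappa$ has order $R/\log R$ whenever $R$ is large and $\alpha R\le1$.

## 4 Plug-and-Play (PnP) image restoration with ideal denoisers

### 4.1 Sequential Gaussian Plug-and-Play (S-PnP)

Set $K=n^2$ and $\tau=\alpha/K$. Assign each photon independently and uniformly to one of $K$ frames. Given $x$, the frames $y^1,\dots,y^K$ are independent with law $\mathcal P(\tau x)$.

Start from $\theta^1=0$. At step $k$, consider the Gaussian denoising posterior
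$$\pi_k(z)\propto p(z)\exp\Big(\langle\theta^k,z\rangle-\frac{k\tau}R\|z\|^2\Big),$$
and compute
$$m^k=\mathbb E_{\pi_k}[z],\qquad \lambda_i=\frac1R\log\Big(2+\frac R{m_i^k}\Big),\qquad \Lambda_i=\log\mathbb E_{\pi_k}e^{\lambda_i(z_i-m^k_i)} .$$
Each $\Lambda_i$ is obtained from a ratio of two values of $Z$, so a step takes $n+1$ calls. The update and the output are
$$\textbf{(S-PnP)}\qquad\theta_i^{k+1}=\theta_i^k+\lambda_i(y_i^k-\tau m_i^k)+\tau\Big(\frac{2m_i^k}R+\Lambda_i\Big),\qquad \hat x=\frac1K\sum_{k=1}^Km^k .$$
A photon receives a larger weight where the current estimate is dark. This produces the factor $\log R$.

**Theorem 2** (Proof in Appendix B). *For every prior $p$, every $x$ in its support and every $n\ge\alpha$, S-PnP satisfies*
$$\alpha\,\mathbb E[\mathcal L(x,\hat x)\,|\,x]\le\kappa_R\log\frac1{p(x)}+C_{R,\alpha},\qquad \kappa_R=R\max_{1\le m\le R}\frac{\min(1/2,1/m)}{\log(2+R/m)-1}.$$
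*Moreover $\kappa_R\sim R/(2\log R)$ as $R\to\infty$.*

### 4.2 A sharp threshold for all Bregman denoisers

Let $\mathcal X\subset[1,R]$ be a finite arithmetic progression of at least two gray levels, and let $P$ be a positive probability on $\mathcal X$. For $X\sim P$ and $Y\sim\mathcal P(\alpha X)$, define
$$J=\inf\big\{I(X';Y):\ X'\sim P,\ \ \mathbb E[X'|Y]=\mathbb E[X|Y]\big\},\qquad e_P=\mathbb E\,\ell(X,\mathbb E[X|Y]).\tag{2}$$
The infimum is over joint laws of $(X',Y)$. The number $e_P>0$ is the error per pixel of the estimator that treats pixels separately and knows only the histogram $P$.

Choose histograms $P_n\to P$ of $n$-pixel images. Let $\nu$ be the uniform law on the set $\Omega$ of images with histogram $P_n$. For $\eta>0$ and $M=\lceil e^{\eta n}\rceil$, define the random prior
$$p\propto\sum_{j=1}^MW_j\,\delta_{x^j}.\tag{3}$$
The $x^j$ have law $\nu$, the $W_j$ have law $\mathcal N(1,n^{-4})$ conditioned on $|W_j-1|\le1/n$, and all are independent. Thus $H(p)\le\eta n+1$. Risks for a random prior include the average over its draw.

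**Theorem 3** (Proof in Appendix C). *Fix $\alpha>0$ and consider the prior (3).*

*(i) If $\eta<I(X;Y)$, the Bayes risk is $o(n)$.*

*(ii) If $\eta<J$, one call to the Gaussian or Inverse Gamma denoiser achieves risk $o(n)$.*

*(iii) If $\eta>J$, there is $c>0$ such that every PnP method with at most $e^{cn}$ calls has risk at least $ne_P-o(n)$.*

*(iv) If $|\mathcal X|\ge3$, then $J<I(X;Y)$.*

In the range $J<\eta<I(X;Y)$, the data determine the image. Yet exponentially many exact calls do no better than the pixelwise estimator, which uses no denoiser.

The proof of (iii) rests on the four-pixel patterns
$$\Big(z+\frac{s-t}2,\ \ z-\frac{s-t}2,\ \ z+\frac{s+t}2,\ \ z-\frac{s+t}2\Big),\qquad s,t\in\{\pm1\}.\tag{4}$$
They share one histogram and form a parallelogram. On them, the weight $w(x)e^{\langle\theta,x\rangle}$ is a function of $s$ times a function of $t$. We show that few such products cannot isolate the patterns with $s=t$ from those with $s$ and $t$ independent. Finitely many replacements of this kind turn $X$ into a near-minimizer $X'$ of (2).

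## 5 Application to Poisson inverse problems

### 5.1 Photon-limited denoising and deblurring

Theorem 3(iii) gives $\kappa(R,\alpha)\ge\alpha e_P/\eta$ for every $\eta>J$. The next result therefore completes the proof of Theorem 1. Its histogram describes a faint texture containing a few very bright pixels.

**Proposition 1** (Proof in Appendix D). *As $R\to\infty$ and $\alpha R\to0$, one can choose $\mathcal X$, $P$ and $v>0$ such that*
$$e_P\ge(1-o(1))\frac v2,\qquad J\le(1+o(1))\,\alpha v\frac{\log R}R .$$

The same priors give a direct comparison of exposures, with or without blur.

**Corollary 1** (Proof in Appendix D). *Let $A$ be the circular convolution with a fixed, finitely supported, nonnegative kernel of sum $1$ and largest entry $a$. As $R\to\infty$ and $\alpha R\to0$, there are priors (3) with the following two properties. At exposure $\alpha$, every PnP method with $e^{o(n)}$ calls has risk at least $ne_P-o(n)$. The Bayes risk is already $o(n)$ at exposure*
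$$\alpha'=(2+o(1))\frac{\log R}{a^2R}\,\alpha .$$

### 5.2 Burg's entropy with a noise-level map

The network of Hurault et al. (2023) receives its noise level as an input channel filled with a constant. We now let this channel vary.

For a strictly convex $h:[1,R]\to\mathbb R$, a *map call* replaces the weight $w(x)e^{\langle\theta,x\rangle}$ of Definition 1 by
$$\exp\sum_i\big(\theta_ix_i-\gamma_ih(x_i)\big),\qquad\theta,\gamma\in\mathbb R^n .$$
For $h(x)=x^2/2$ and $h(x)=-\log x$, these calls include all Gaussian and Inverse Gamma MMSE denoisers with pixel-dependent noise levels. The call has *precision* $\delta_n$ if $\log Z$ and each coordinate of $\mathcal B$ are returned with independent uniform errors in $[-\delta_n,\delta_n]$.

**Theorem 4** (Proof in Appendix E). *Let $R>1$ and $\alpha>0$.*

*(i) If $h$ is a positive multiple of $-\log$ plus an affine function, one map call returns the Bayes estimator for every prior, up to the precision of the call.*

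*(ii) For every other $h$, there are $c>0$ and a random prior with Bayes risk $o(n)$ such that every method with at most $e^{cn}$ map calls of precision $\delta_n\ge e^{-cn}$ has risk at least $cn$ for large $n$.*

*(iii) Let $h(x)=x^2/2$, let $R$ be large, and let $\alpha$ be small enough depending on $R$. The photon cost of methods using map calls of precision $e^{-o(n)}$ is at least $c'R/\log R$, where $c'>0$ is an absolute constant.*

Part (i) is elementary Poisson–Gamma conjugacy. In the parametrization of Hurault et al., one applies the Inverse Gamma denoiser to $(y+1)/\alpha$ with noise-level map $y+1$, the level $1$ being defined by continuity. The content of the theorem is that no other potential can replace this call, even with exponentially many evaluations.

## 6 Conclusion

With a scalar noise level, photon-limited PnP denoising costs $R/(2\log R)$ to leading order, and the Gaussian denoiser is as good in the worst case as all Bregman denoisers combined. With a noise-level map, Burg's entropy removes this cost, and it is the only potential that does so completely. This suggests training Inverse Gamma denoisers with spatially varying noise levels.

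The lower bounds concern worst-case priors in high dimension and do not predict the size of the gap on natural images. The matching upper bound is proved for $A=\mathrm{Id}$. The lower bounds of Theorem 4, unlike those of Theorems 1 and 3, use finite precision.

## A Standard tools

**Sign patterns** (Warren, 1968; Pollack and Roy, 1993). A list of $N$ real polynomials of degree at most $D\ge1$ in $k$ variables takes at most $(CDN)^k$ sign patterns in $\{-,0,+\}^N$, where $C$ is an absolute constant.

In the next two lemmas, $x=x^1,x^2,\dots,x^M$ are independent with a common law $\nu$, and $M=\lceil e^{\eta n}\rceil$.

**Lemma 1.** *Let $\varepsilon>0$, and let $\mathcal E$ be a deterministic family of sets with $\log|\mathcal E|=o(e^{\varepsilon n})$. With probability $1-o(1)$, every $E\in\mathcal E$ with $\nu(E)\ge e^{-(\eta-\varepsilon)n}$ contains $x^j$ for at least $e^{\varepsilon n}/4$ indices $j\ge2$.*

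*Proof.* Each count is binomial with mean at least $e^{\varepsilon n}/2$. By Chernoff's bound it falls below $e^{\varepsilon n}/4$ with probability at most $\exp(-e^{\varepsilon n}/16)$. Take a union bound. ∎

**Lemma 2.** *Suppose $\nu\le e^{o(n)}P^{\otimes n}$. Let $b_1,\dots,b_n$ take values in a fixed finite set, with $(x,b)$ independent of $(x^j)_{j\ge2}$. Suppose the empirical law of $(x_i,b_i)$ converges in probability to the law of $(X,B)$. Let $\iota$ be a real function with $\sum_zP(z)e^{\iota(z,b)}=1$ for all $b$ and $\mathbb E\,\iota(X,B)>\eta$. Then, with probability $1-o(1)$,*
$$\sum_i\iota(x_i,b_i)\ge1+\max_{j\ge2}\sum_i\iota(x_i^j,b_i).$$

*Proof.* Choose $\eta<\eta'<\mathbb E\,\iota(X,B)$. The left side exceeds $\eta'n+1$ with probability $1-o(1)$. Given $b$, we have $\mathbb E\exp\sum_i\iota(x^j_i,b_i)\le e^{o(n)}$. By Markov's inequality, the maximum exceeds $\eta'n$ with probability at most $Me^{-\eta'n+o(n)}$. ∎

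**Lemma 3.** *Let $V$ be a space of real functions of dimension at most $r$, and let $z_0,\dots,z_K$ be exchangeable random points. With probability at least $1-r/(K+1)$,*
$$|q(z_0)|\le r\max_{1\le k\le K}|q(z_k)|\qquad\text{for all }q\in V.$$

*Proof.* Among the $K+1$ evaluation functionals, choose a basis of their span with maximal volume, breaking ties uniformly. By Cramer's rule, each functional has coefficients of modulus at most $1$ in this basis. By exchangeability, index $0$ belongs to the basis with probability at most $r/(K+1)$. ∎

## B Proof of Theorem 2

Fix $x$ and condition on the first $k-1$ frames. Write $m=m^k$, let $\sigma_i^2$ be the variance of $z_i$ under $\pi_k$, and set $b_i=-\lambda_im_i+2m_i/R+\Lambda_i$. Then
$$\Delta_k:=\log\frac{\pi_{k+1}(x)}{\pi_k(x)}=U(x)-\log\mathbb E_{\pi_k}e^{U},\qquad U(z)=\sum_i\Big(\lambda_iy_i^kz_i+\tau b_iz_i-\frac\tau Rz_i^2\Big).$$
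The numbers $\lambda_i,\Lambda_i,b_i$ are bounded in terms of $R$, and $\tau n\le1$. We distinguish three cases, with constants depending only on $R$.

- The frame is empty with probability $1-O(\tau n)$. Then $U=O(\tau n)$ and $\Delta_k=U(x)-\mathbb E_{\pi_k}U+O(\tau^2n^2)$.
- It contains exactly one photon, at pixel $i$, with probability $\tau x_i(1+O(\tau n))$. Then $\Delta_k=\lambda_i(x_i-m_i)-\Lambda_i+O(\tau n)$.
- If it contains $N\ge2$ photons, then $\Delta_k=O(N)$. Moreover $\mathbb E[N\mathbf 1_{N\ge2}]\le(\tau nR)^2$.

Hence $\mathbb E\Delta_k=\tau\sum_id_i+O(\tau^2n^2)$, where
$$\begin{aligned}d_i&=x_i\big(\lambda_i(x_i-m_i)-\Lambda_i\big)+b_i(x_i-m_i)-\frac{x_i^2-m_i^2-\sigma_i^2}R\\&=\Big(\lambda_i-\frac1R\Big)(x_i-m_i)^2+\frac{\sigma_i^2}R-m_i\Lambda_i .\end{aligned}$$

Put $u=R\lambda_i$, so that $u\ge\log3>1$. The function $(e^t-1-t)/t^2$ is increasing and $z_i-m_i\le R$. Therefore
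$$\Lambda_i\le\frac{\sigma_i^2}{R^2}(e^u-1-u)=\frac{\sigma_i^2}{R^2}\Big(1+\frac R{m_i}-u\Big)\le\frac{\sigma_i^2}{Rm_i},$$
and $d_i\ge(u-1)(x_i-m_i)^2/R$.

For $a,b\ge1$, Taylor's formula gives $\ell(a,b)\le(a-b)^2/2$, and $\log t\le t-1$ gives $\ell(a,b)\le(a-b)^2/b$. Thus $\ell(x_i,m_i)\le\kappa_Rd_i$.

Since $\pi_{K+1}(x)\le1$ and $\pi_1(x)\ge p(x)e^{-\tau nR}$, summing over $k$ yields
$$\tau\sum_{k=1}^K\mathbb E\,\mathcal L(x,m^k)\le\kappa_R\Big(\log\frac1{p(x)}+R+O(K\tau^2n^2)\Big).$$
Here $K\tau^2n^2=\alpha^2$. Convexity of $\mathcal L(x,\cdot)$ gives the risk bound.

It remains to estimate the ratio defining $\kappa_R$. For $m\le\log R$, it is at most $1/(2(\log R-\log\log R-1))$. For $\log R\le m\le\sqrt R$, it is $O(1/\log^2R)$. For $m\ge\sqrt R$, it is $O(R^{-1/2})$. The value at $m=1$ gives the matching lower estimate. ∎

## C Proof of Theorem 3

Drawing the index of the true image uniformly changes the experiment by $O(1/n)$ in total variation. As the loss is $O(n)$, we may assume by symmetry that $x=x^1$. Then $x\sim\nu$, and $(x^j,W_j)_{j\ge2}$ is independent of $(x,y)$. The joint histogram of $(x,y)$ converges in $\ell^1$, in probability, to the law $\Pi$ of $(X,Y)$. Also $\nu\le e^{o(n)}P^{\otimes n}$, since $P^{\otimes n}(\Omega)=e^{-o(n)}$.

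Call a law $\Pi'$ on $\mathcal X\times\mathbb N$ *admissible* if it has the same marginals and the same conditional means given $Y$ as $\Pi$. Its mutual information is
$$I(\Pi')=\sum_b\mathbb P(Y=b)\,\mathrm{KL}(\Pi'(\cdot|b)\,\|\,P).$$
Each divergence is at most $\log(1/\min P)$. Hence $I$ is continuous under pointwise convergence of the conditional laws.

### C.1 Parts (i), (ii) and (iv)

Let $B=\min(Y,k)$ and $b_i=\min(y_i,k)$.

**(i)** For large $k$, $I(X;B)>\eta$. Lemma 2 with $\iota(z,b)=\log\frac{\mathbb P(X=z|B=b)}{P(z)}$ identifies $x$ within the support of $p$ with probability $1-o(1)$. The Bayes risk is therefore $o(n)$.

**(ii)** Let $J_k$ be the minimum in (2) with $B$ in place of $Y$. Extend a minimizer to $\mathcal X\times\mathbb N$ by using the same conditional law for all counts at least $k$. Subsequential limits of these laws are admissible, so $\liminf J_k\ge J$. Fix $k$ with $J_k>\eta$.

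The minimizer $\Pi^*$ is positive, because the feasible set contains a positive law and $t\log t$ has derivative $-\infty$ at $0$. The Lagrange conditions give
$$\iota(z,b):=\log\frac{\Pi^*(z|b)}{P(z)}=z\,t(b)+f(z)+g(b)$$
for some functions $t,f,g$. The law of $(X,B)$ satisfies the same constraints as $\Pi^*$, so $\mathbb E\,\iota(X,B)=J_k$.

All images in $\Omega$ have the same histogram. Lemma 2 thus gives $\sum_it(b_i)(x_i-x_i^j)\ge1$ for all $j\ge2$, with probability $1-o(1)$. The call with $\theta_i=n^2t(b_i)$ then puts mass $1-O(Me^{-n^2})$ on $x$. Subtracting a common constant from the $\theta_i$ does not change $\mathcal B$. We may therefore take $\theta<0$, as the Inverse Gamma denoiser requires.

**(iv)** Let $\mu$ have weights $(1,-2,1)$ on three consecutive levels. The law $\Pi+t\,\mu\otimes(\delta_1-\delta_0)$ is admissible for small $|t|$, and
$$\frac d{dt}\Big|_{t=0}I\big(\Pi+t\,\mu\otimes(\delta_1-\delta_0)\big)=\sum_z\mu(z)\log\frac{\mathbb P(Y=1|z)}{\mathbb P(Y=0|z)}=\sum_z\mu(z)\log z .\tag{5}$$
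This is nonzero by strict concavity of the logarithm. ∎

### C.2 Translation-invariant spaces cannot isolate the true image

In the rest of Appendix C, relabel $\mathcal X$ affinely as $\{0,\dots,|\mathcal X|-1\}$. This preserves admissibility and the form of the calls.

For a space $V$ of functions on $\mathbb R^n$, define
$$S_t(x)=\inf_{q\in V}\nu\{z:\ |q(z)|\ge|q(x)|/t\}.$$
Directly from the definition,
$$|q(x)|\le r\max_k|q(z_k)|\ \text{ for all }q\in V\quad\Longrightarrow\quad S_{rt}(x)\ge\min_kS_t(z_k).\tag{6}$$

**Proposition 2.** *For every $J'>J$ there are an integer $L$ and $c_0>0$ with the following property. Let $V$ be a random translation-invariant space of dimension at most $r$, independent of $x$ given $y$. Then*
$$\mathbb P\big(S_{r^{L+1}}(x)<e^{-nJ'}\big)\le8re^{-c_0n}+o(1),$$
*where the $o(1)$ does not depend on $V$ or $r$.*

*Proof.* **Step 1: a path of joint laws.** Choose an admissible $\Pi'$ with $I(\Pi')<J'$. Mixing in a small amount of $\Pi$ makes it positive. In $\Pi'-\Pi$, delete the columns with count greater than $k$ and add their sum to column $0$. For large $k$ this preserves admissibility, positivity and $I(\Pi')<J'$. Set $2\varepsilon=J'-I(\Pi')$.

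Each column of $\Pi'-\Pi$ annihilates affine functions, so it is a combination of second differences. The columns sum to zero. Hence $\Pi'-\Pi$ is a finite positive combination of *moves*
$$E=(\delta_{z-1}-2\delta_z+\delta_{z+1})\otimes(\delta_a-\delta_b),\qquad a\ne b,\quad a,b\le k .$$
Divide the coefficients by a large integer, and repeat the list of moves that many times. This gives laws
$$\Pi_0=\Pi,\qquad\Pi_l=\Pi_{l-1}+\omega_lE_l,\qquad\Pi_L=\Pi',$$
which stay as close as we wish to the segment $[\Pi,\Pi']$. We may therefore choose $\omega>0$ such that all $\omega_l\le\omega$ and all entries of all $\Pi_l$ with count at most $k$ exceed $10\omega$.

Choose $\zeta>0$ with $(L+1)\zeta\le\omega$. Take it small enough that the conditional entropy of the level given the count varies by at most $\varepsilon/2$ within $\ell^1$-distance $(L+1)\zeta$ of $\Pi'$.

Fix $V$, and fix $y$ with $\max_iy_i\le\sqrt n$. Let $\mathcal T_l$ be the set of joint histograms of pairs $(z,y)$, $z\in\Omega$, that lie within distance $(l+1)\zeta$ of $\Pi_l$. For such a histogram $T$, let $\Omega_T\subset\Omega$ be the set of images realizing it. Define
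$$p_l=\max_{T\in\mathcal T_l}\ \mathbb P_{x\sim\mathrm{Unif}(\Omega_T)}\big(S_{r^{L-l+1}}(x)<e^{-nJ'}\big),$$
with $\max\emptyset=0$.

**Step 2: the end of the path.** For $T\in\mathcal T_L$, the usual bounds on multinomial coefficients give, for large $n$,
$$\nu(\Omega_T)\ge(n+1)^{-|\mathcal X|(\sqrt n+1)}e^{n(H_T(X|Y)-H(P_n))}\ge e^{-n(J'-\varepsilon)} .$$
Draw $x,z_1,\dots,z_K$ independently and uniformly from $\Omega_T$. If $S_r(x)<e^{-nJ'}$, choose a function $q$ witnessing this, depending only on $x$. Each $z_j$ satisfies $|q(z_j)|\ge|q(x)|/r$ with conditional probability at most $e^{-\varepsilon n}$. By Lemma 3, some $z_j$ satisfies it outside an event of probability $r/(K+1)$. Thus, for every $K\ge1$,
$$p_L\le\frac r{K+1}+Ke^{-\varepsilon n}.\tag{7}$$

**Step 3: one move.** Let $T\in\mathcal T_{l-1}$, let $x$ be uniform on $\Omega_T$, and let $z,a,b$ be the parameters of $E_l$. Put $d=\lfloor2\omega_ln\rfloor$.

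Choose uniformly a list of $d$ disjoint ordered quadruples of pixels such that, on the $j$-th one, $y$ equals $(a,a,b,b)$ and $x$ equals $(z,z,z+s_j,z-s_j)$ for some $s_j\in\{\pm1\}$. Such lists exist because the relevant entries of $T$ are at least $9\omega$. Their number depends only on $T$. Consequently, given the list and the values of $x$ outside it, $s$ is uniform on $\{\pm1\}^d$.

For $t\in\{\pm1\}^d$, let $x(s,t)$ be obtained from $x$ by placing the pattern (4) with signs $(s_j,t_j)$ on the $j$-th quadruple. Then
$$x(s,s)=x,\qquad x(s,t)\in\Omega,\qquad x(s,t)=u(s)+v(t),$$
where the maps $u$ and $v$ depend only on the list and the values outside it.

Draw independent uniform sign vectors $t^1,\dots,t^K$. Apply Lemma 3, conditionally, to $v(s),v(t^1),\dots,v(t^K)$. Its conclusion holds for all functions of $V$ at once, including the translates $q(u(s)+\cdot)$. With probability at least $1-r/(K+1)$ we obtain
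$$|q(x)|\le r\max_{1\le j\le K}|q(x(s,t^j))|\qquad\text{for all }q\in V.\tag{8}$$

A quadruple with unequal signs changes the joint counts by $E_l$. Hence $x(s,t^j)$ has joint histogram $T+(D/n)E_l$, with $D\sim\mathrm{Bin}(d,1/2)$. By Hoeffding's inequality, this histogram belongs to $\mathcal T_l$ except with probability $e^{-c_1n}$, where $c_1>0$ depends only on the path and $\zeta$.

The law of $x(s,t^j)$ is invariant under the permutations that preserve $y$. Given its joint histogram, it is therefore uniform on the corresponding set. Combining (6) and (8), we get
$$p_{l-1}\le\frac r{K+1}+K\big(p_l+e^{-c_1n}\big).\tag{9}$$

**Step 4: conclusion.** A probability bounded by $r/(K+1)+K\xi$ for all $K\ge1$ is at most $2\sqrt{r\xi}$. Indeed, take $K=\lfloor\sqrt{r/\xi}\rfloor$; the bound is trivial if this is zero.

With $\beta=\min(\varepsilon/2,c_1)$, downward induction using (7) and (9) gives
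$$p_l\le8r\exp\big(-\beta n/2^{L-l}\big).$$
With probability $1-o(1)$, we have $\max_iy_i\le\sqrt n$ and the true joint histogram $T$ belongs to $\mathcal T_0$. Given $y$, $V$ and $T$, the true image is uniform on $\Omega_T$. The bound on $p_0$ proves the proposition. ∎

### C.3 Part (iii)

Consider a method with at most $N\le e^{cn}$ calls. Every weight $w$ is constant on $\Omega$. The answers to the calls are therefore determined by the numbers
$$\mathsf A_\chi(q)=\sum_{j\ge2}W_jq(x^j)+\chi\,W_1q(x)$$
with $\chi=1$, where $q$ ranges over $1$, $e^{\langle\theta,z\rangle}$ and $z_ie^{\langle\theta,z\rangle}$ for the queried vectors $\theta$. We give the method these numbers. The queried functions span a translation-invariant space $V$ of dimension at most $r=(n+1)N+1$.

We compare the true run with the *null run*, in which $\chi=0$. At a cost $o(1)$ in total variation, we remove the conditioning on the weights with $j\ge2$. Thus $W_j=1+n^{-2}G_j$, where $G$ is a standard Gaussian vector. The method may be defined arbitrarily on answers that come from no prior.

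**The true image contributes little to every query of the null run.** In the null run, $V$ is independent of $x$ given $y$. Apply Proposition 2 with $J'=(J+\eta)/2$, and set $\varepsilon=\eta-J'$.

Every element of $V$ has the form
$$q(z)=a_0+\sum_{k\le N}(a_k+\langle d_k,z\rangle)e^{\langle\theta_k,z\rangle}.$$
For fixed $z\in\Omega$, the quantity $q(z)^2-1$ is a polynomial of degree $O(n)$ in the $O(nN)$ variables $a_k$, $d_{ki}$ and $e^{\theta_{ki}}$. As these variables range over all their values, the sign-pattern bound shows that there are at most $e^{O(n^2N)}$ sets $\{z\in\Omega:|q(z)|\ge1\}$. If $c<\varepsilon$, Lemma 1 applies to this deterministic family.

Suppose also $c<c_0$. With probability $1-o(1)$, every $q\in V$ then satisfies $|q(x^j)|\ge r^{-L-1}|q(x)|$ for at least $e^{\varepsilon n}/4$ indices $j\ge2$. Write $\hat q=(q(x^j))_{j\ge2}$. Decreasing $c$ so that $(2L+2)c<\varepsilon$, we obtain, for large $n$,
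$$|q(x)|\le n^{-3}\|\hat q\|_2\qquad\text{for all }q\in V.\tag{10}$$

**The two runs are indistinguishable.** Condition on all the images, on $y$, on $W_1$ and on the internal randomness of the method. Only $G$ remains random. Stop either run just before a query that would make its span violate (10).

On the span of the queries made so far, (10) shows that $\varphi(\hat q)=n^2W_1q(x)$ is a well-defined linear form of norm at most $2/n$. After subtracting a known term and rescaling, the answer to $q$ is $\langle\hat q,G\rangle+\chi\varphi(\hat q)$.

Apply Gram–Schmidt to the successive vectors $\hat q$. A dependent query has an answer determined by the earlier ones, through the same formula in both runs. The transcript is thus equivalent to the sequence
$$\langle e_k,G\rangle+\chi\varphi(e_k),$$
where the $e_k$ are orthonormal and each is determined by the past. Given the past, $\langle e_k,G\rangle$ is standard normal. Moreover $\sum_k\varphi(e_k)^2\le4/n^2$ along every transcript.

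By the chain rule, the relative entropy between the two stopped transcripts is at most $2/n^2$. By Pinsker's inequality, their total variation distance is at most $1/n$. The null run is stopped early with probability $o(1)$. Hence the joint laws of $(x,\hat x)$ in the two runs differ by $o(1)$.

**Risk of the null run.** Its output is independent of $x$ given $y$. Reveal in addition the joint histogram $T$. Each $x_i$ then has conditional law $T(\cdot|y_i)$, and its conditional mean minimizes the expected loss. The risk is therefore at least
$$n\,\mathbb E\big[\mathbb E_T\,\ell(X,\mathbb E_T[X|Y])\big]=ne_P-o(n),$$
because $T\to\Pi$ in $\ell^1$ and $\ell$ is bounded and continuous on $[1,R]^2$. ∎

## D Proofs of Proposition 1 and Corollary 1

In this appendix, $o(1)$ refers to $R\to\infty$ and $\alpha R\to0$.

### D.1 Proof of Proposition 1

Set
$$\varepsilon=\frac{R-1}{\lceil R^2\rceil},\qquad v=\frac{\varepsilon^2}4,\qquad\beta=\max\Big(\alpha R,\frac1{\log R}\Big),\qquad\delta=\frac{2\beta v}{R^2}.$$
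Let $\mathcal X=\{1,1+\varepsilon,\dots,R\}$. Give mass $\frac12-\delta$ to each of $1$ and $1+\varepsilon$, and mass $\delta$ to $R$. Spread the remaining mass $\delta$ evenly over the other levels. The mean is $m=1+o(1)$, and the variance is $\sigma^2=v+O(\delta R^2)=(1+o(1))v$.

**Bound on $e_P$.** Each of the events $\{X=1,Y=0\}$ and $\{X=1+\varepsilon,Y=0\}$ has probability $\frac12-o(1)$. Also $m_0=\mathbb E[X|Y=0]$ lies in $[1,m]$. Using $\ell(a,b)\ge(a-b)^2/(2\max(a,b))$, we obtain
$$e_P\ge\big(\tfrac14-o(1)\big)\big((1-m_0)^2+(1+\varepsilon-m_0)^2\big)\ge(1-o(1))\frac v2 .$$

**Bound on $J$.** Let $Q$ be the point mass at $R$, and define
$$\Pi'(\cdot|k)=P+s_k(Q-P),\qquad s_k=\frac{\mathbb E[X|Y=k]-m}{R-m}.$$
This has the required conditional means. Its marginal is $P$, since $\mathbb Es_Y=0$.

For any set $F$ of counts,
$$\mathbb E[s_Y\mathbf 1_{Y\in F}]=\frac{\mathrm{Cov}(X,\mathbb P(Y\in F|X))}{R-m}.$$
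The function $z\mapsto\mathbb P(Y\in F|X=z)$ is $\alpha$-Lipschitz for $F=\{0\}$ and $F=\{1\}$, and $\alpha^2R$-Lipschitz for $F=\{2,3,\dots\}$. With $b=\alpha\sigma^2/(R-m)=(1+o(1))\alpha v/R$, it follows that
$$\mathbb P(Y=0)|s_0|\le b,\qquad\mathbb P(Y=1)s_1\le b,\qquad\mathbb E[s_Y\mathbf 1_{Y\ge2}]\le\alpha Rb .$$
In particular $|s_0|\le(1+o(1))\beta v/R^2\le\delta$. For $k\ge1$ we have $0\le s_k\le1$, because $\mathbb P(Y=k|X=z)$ increases with $z$ when $\alpha R\le1$. Thus $\Pi'$ is nonnegative, and hence admissible.

Write $D_k=\mathrm{KL}(\Pi'(\cdot|k)\|P)$. We bound the three contributions to $I(\Pi')$.

- The $\chi^2$ bound gives $D_0\le s_0^2/\delta\le|s_0|$. The contribution is at most $b$.
- Only the level $R$ contributes positively to $D_1$, so $D_1\le(\delta+s_1)\log(1+s_1/\delta)$. Since $\mathbb P(Y=1)=(1+o(1))\alpha$, we have $s_1/\delta\le R\log R$. Also $\alpha\delta=o(b)$. The contribution is at most $(1+o(1))b\log R$.
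- For $k\ge2$, convexity gives $D_k\le s_k\log(1/\delta)$, and $\log(1/\delta)=O(\log R)$. The total contribution is $o(b\log R)$.

Hence $J\le(1+o(1))b\log R$. ∎

### D.2 Proof of Corollary 1

Use the histogram above, and choose $\eta>J$ with $\eta=(1+o(1))\alpha v\log R/R$.

Displacing each photon independently according to the kernel turns a sample of $\mathcal P(\alpha x)$ into a sample of $\mathcal P(\alpha Ax)$. A deblurring method therefore yields a denoising method with the same calls and the same risk, and Theorem 3(iii) applies.

Now let $y\sim\mathcal P(\alpha'Ax)$ with $\alpha'\le\alpha$. Let $b_i$ indicate a nonzero count at the detector that sees pixel $i$ with weight $a$. Under $\nu$, any fixed number of pixels are asymptotically independent with law $P$. A second-moment computation then shows that the empirical law of $(x_i,b_i)$ converges to that of a pair $(X,B)$ with
$$f(z):=\mathbb P(B=1|X=z)=1-e^{-\alpha'(az+g)},\qquad 1-a\le g\le(1-a)m .$$
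The bounds on the constant $g$ follow from $X\ge1$ and Jensen's inequality.

The numbers $f(1)$, $f(1+\varepsilon)$ and $\mathbb Ef(X)$ all equal $(1+o(1))\alpha'$, and $f(1+\varepsilon)-f(1)=(1+o(1))\alpha'a\varepsilon$. The relative entropy between Bernoulli laws of parameters $s$ and $t$ is at least $(s-t)^2/(2\max(s,t))$. Keeping only the two darkest levels gives
$$I(X;B)\ge(1-o(1))\,\alpha'a^2v/2 .$$
This exceeds $\eta$ for a suitable $\alpha'=(2+o(1))\alpha\log R/(a^2R)$. Lemma 2 then identifies $x$ with probability tending to one as $n\to\infty$. ∎

## E Proof of Theorem 4

For (i), the available weights include $\prod_ix_i^{y_i}e^{-\alpha x_i}$, which is the Poisson likelihood. The other two parts rest on the following statement.

**Proposition 3.** *Let $P$ be positive on a finite set $\mathcal X\subset[1,R]$, and let $\Pi$ be the law of $(X,Y)$. Let $\mu$ be a signed measure on $\mathcal X$ annihilating $1$, $z$ and $h$. Suppose $\Pi'=\Pi+\mu\otimes(\delta_1-\delta_0)$ is positive, and let $\eta>I(\Pi')$. Let $p$ be the empirical law of $M=\lceil e^{\eta n}\rceil$ independent samples from $\nu=P^{\otimes n}$. There is $c>0$ such that every method with at most $e^{cn}$ map calls of precision $\delta_n\ge e^{-cn}$ has risk at least $ne_P-o(n)$.*

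*Proof.* Take $x=x^1$, put $4\varepsilon=\eta-I(\Pi')$, and let $\nu'_y=\bigotimes_i\Pi'(\cdot|y_i)$.

Under $\Pi'$, the variable $\log(\Pi'(X'|Y)/P(X'))$ is bounded above and has mean $I(\Pi')$. By Chernoff's and Markov's inequalities, there is $c_1>0$ such that, with probability $1-o(1)$ over $y$,
$$\nu(E)\ge e^{-n(I(\Pi')+\varepsilon)}\big(\nu'_y(E)-e^{-c_1n}\big)\qquad\text{for all }E\subset\mathcal X^n.\tag{11}$$
With probability $1-o(1)$, the set $D=\{i:y_i\le1\}$ also has at least $n\,\mathbb P(Y\le1)/2$ elements. Fix such a $y$.

**One call.** Fix $F(z)=\sum_if_i(z_i)$, where $f_i(z)=\theta_iz-\gamma_ih(z)$. Let $\varrho>0$ be a lower bound for $\Pi(z|k)$ and $\Pi'(z|k)$ over $z\in\mathcal X$ and $k\le1$.

For a small constant $\beta>0$, let $B\subset D$ consist of the $\lceil\beta n\rceil$ pixels where $f_i$ has the largest oscillation on $\mathcal X$. Let $a$ be the smallest of these oscillations, and set $g=a\varrho|B|/4$. Split $F=F_B+F_C+F_O$ according to the sets $B$, $C=D\setminus B$ and $O=D^c$.

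The sum $F_C$ has the same mean $\bar F_C$ under the law of $x$ given $y$ and under $\nu'_y$. The sum $F_O$ has the same law under both. There is therefore $c_2>0$, independent of $F$, such that the following hold with probability at least $1-e^{-c_2n}$ over $x$.

- At least $\varrho|B|/2$ pixels of $B$ minimize their function $f_i$, by Chernoff's bound. Hence $F_B(x)\le\max F_B-2g$.
- We have $F_C(x)\le\bar F_C+g$, by Hoeffding's inequality, since the oscillations on $C$ are at most $a$.
- We have $\nu'_y\{F_O\ge F_O(x)\}\ge e^{-\beta n}$. By equality of the laws, this fails with probability at most $e^{-\beta n}$.

Under $\nu'_y$, the sum $F_B$ is maximal with probability at least $\varrho^{|B|}$, and $F_C\ge\bar F_C-g$ with probability at least $1/2$. When $a=0$, the statements on $F_C$ are trivial. By independence,
$$\nu'_y\{F\ge F(x)\}\ge\tfrac12\varrho^{|B|}e^{-\beta n}.$$
Choose $\beta$ so small that this exceeds $e^{-c_1n}+e^{-2\varepsilon n}$ for large $n$. Then (11) gives
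$$\nu\{F\ge F(x)\}\ge e^{-n(\eta-\varepsilon)}.\tag{12}$$

**All calls.** Consider the null run whose noisy answers are computed from the measure $M^{-1}\sum_{j\ge2}\delta_{x^j}$. Its calls are independent of $x$ given $y$. If $c<c_2$, all of them satisfy (12) with probability $1-o(1)$.

By the sign-pattern bound, there are $e^{O(n^2)}$ sets of the form $\{F\ge t\}$. Lemma 1 shows that, for each call, at least $e^{\varepsilon n}/4$ other images have weight at least that of $x$. Restoring $x$ therefore changes $\log Z$ and each coordinate of $\mathcal B$ by $O(e^{-\varepsilon n})$.

Couple the noisy answers of the two runs maximally, one call at a time. The runs separate with probability $o(1)+O(ne^{(2c-\varepsilon)n})$, which is $o(1)$ if $c<\varepsilon/2$. The null output is independent of $x$ given $y$, and the pairs $(x_i,y_i)$ are independent with law $\Pi$. Its risk is thus at least $ne_P$. ∎

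**Part (ii).** By assumption, $\log$ is not in the span of $1$, $z$ and $h$. Point evaluations span the dual of any finite-dimensional space of functions. There is hence a finitely supported signed measure $\mu$ that annihilates $1$, $z$ and $h$, but not $\log$. Let $P$ be uniform on its support.

By the computation (5), a small multiple of $\mu$ with the appropriate sign gives a positive $\Pi'$ with $I(\Pi')<I(X;Y)$. Choose $\eta$ between these two values. Proposition 3 gives the lower bound, since $e_P>0$. Lemma 2 gives Bayes risk $o(n)$, as in Appendix C.1.

**Part (iii).** On the levels $(z_1,\dots,z_4)=(1,2,R/2,R)$, take
$$P=\big(\tfrac12-R^{-2},\ \tfrac12-R^{-2},\ R^{-2},\ R^{-2}\big),\qquad\mu_0(z_j)=-\frac{R^2}{12\prod_{k\ne j}(z_j-z_k)} .$$
The measure $\mu_0$ is a multiple of a third divided difference, so it annihilates quadratics. Let $m=\mathbb EX$ and $P^\#(z)=zP(z)/m$. Up to entrywise factors $1+O(1/R)$,
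$$P^\#=\Big(\frac13,\frac23,\frac1{3R},\frac2{3R}\Big),\qquad\mu_0=\Big(\frac16,-\frac16,\frac2{3R},-\frac1{6R}\Big),\qquad P^\#+\mu_0=\Big(\frac12,\frac12,\frac1R,\frac1{2R}\Big).$$
Hence $\mathrm{KL}(P^\#+\mu_0\|P)=O(\log R/R)$.

Fix a large $R$, take $\mu=\mathbb P(Y=1)\mu_0$, and let $\alpha\to0$. Then
$$\Pi'(\cdot|1)\to P^\#+\mu_0,\qquad\Pi'(\cdot|0)=P+O(\alpha),\qquad\mathbb P(Y\ge2)=O(\alpha^2).$$
Thus $\Pi'$ is positive for small $\alpha$, and
$$I(\Pi')/\alpha\to m\,\mathrm{KL}(P^\#+\mu_0\|P)=O(\log R/R).$$
Meanwhile $e_P\to\mathbb E\,\ell(X,m)$, which is bounded below by a positive absolute constant. By Proposition 3, the photon cost is at least $\alpha e_P/I(\Pi')\ge c'R/\log R$ for all sufficiently small $\alpha$. ∎
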